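# A Short Proof of the Eigenvalue Bounds for Priorconditioned Sparsity-Promoting Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse solutions of linear inverse problems are often computed by iteratively reweighted least squares, and priorconditioning can greatly accelerate the Krylov solvers involved. Lindbloom, Pasha, Glaubitz, and Marzouk explained this with eigenvalue bounds that hold for sparsifying transforms of any shape and rank. Their proof rests on a rank-deficient rectangular extension of Ostrowski's theorem. We prove the same bounds, with the same constants and hypotheses, from one factorization of the priorconditioned operator. The only eigenvalue inequality needed is the Courant–Fischer principle. The factorization also avoids an invalid estimate of an oblique projector in the original argument.

**Key words.** priorconditioning, sparsity, oblique pseudoinverse, singular values, linear inverse problems

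## 1. Introduction

Many reconstruction tasks in imaging ask for a vector $\mathbf x\in\mathbb R^N$ given data

$$\mathbf b=\mathbf A\mathbf x+\mathbf e,$$

with a forward operator $\mathbf A\in\mathbb R^{M\times N}$ and noise $\mathbf e$. Suppose that $\boldsymbol\Psi\mathbf x$ is expected to be sparse for some $\boldsymbol\Psi\in\mathbb R^{K\times N}$, such as a discrete gradient. Deterministic and hierarchical Bayesian methods then both lead to sequences of problems

$$\min_{\mathbf x\in\mathbb R^N}\left\{\|\mathbf A\mathbf x-\mathbf b\|_2^2+\mu\|\mathbf W\boldsymbol\Psi\mathbf x\|_2^2\right\}.\tag{1.1}$$

Here $\mu>0$, and $\mathbf W=\operatorname{diag}(\mathbf w)$ holds positive weights that change from one problem to the next. Widely varying weights can make (1.1) badly conditioned. *Priorconditioning* [2, 12] is a change of variables that moves them from the penalty into the forward operator.

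Nishimura and Suchard [14] bounded the resulting spectrum when $\boldsymbol\Psi=\mathbf I_N$. The main theorem of Lindbloom, Pasha, Glaubitz, and Marzouk [13, Theorem 4.3] treats an arbitrary $\boldsymbol\Psi$. It says that the eigenvalues approach $\mu$ at least as fast, up to constants, as those of $\mathbf A^T\mathbf A$ or $\mathbf W^{-2}$ approach zero. The only earlier proof of this theorem known to us is in the May 2025 version of [13], and our comparisons refer to that version. Rank-deficient transforms are also studied in the thesis [11], whose full text we have not consulted.

### Our contribution

1. We prove [13, Theorem 4.3] by writing the priorconditioned operator as $\mathbf A\boldsymbol\Psi^\dagger\mathbf W^{-1}$ between two orthogonal projectors. Each of the three factors then yields one assertion of the theorem.
2. We show that one step of the proof in [13] can fail when $\boldsymbol\Psi$ has a kernel. Our proof confirms that the theorem holds as stated.
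3. From the same factorization we obtain a stronger bound, in which the decay rates of the three factors multiply.

The ingredients are classical and are credited in Remark 3.3. Our contribution is to observe that they suffice.

### Outline

Section 2 fixes notation and illustrates the two obstacles posed by a general $\boldsymbol\Psi$. Section 3 contains the proof and the stronger bound, and Section 4 concludes. Appendix A proves the one singular value inequality that we use.

## 2. Background

### 2.1. Pseudoinverses and singular values

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1(\mathbf C)\ge\lambda_2(\mathbf C)\ge\cdots$ for the eigenvalues of a symmetric matrix $\mathbf C$. If $\mathbf Y$ has $n$ columns, we set $\sigma_i(\mathbf Y)=\lambda_i(\mathbf Y^T\mathbf Y)^{1/2}$ for $i\le n$ and $\sigma_i(\mathbf Y)=0$ for $i>n$.

The Moore–Penrose pseudoinverse satisfies $\mathbf Y^\dagger=\mathbf Y^\dagger\mathbf Y\mathbf Y^\dagger$, and its nonzero singular values are the reciprocals of those of $\mathbf Y$. The matrices $\mathbf Y\mathbf Y^\dagger$ and $\mathbf Y^\dagger\mathbf Y$ are the orthogonal projectors onto $\operatorname{col}(\mathbf Y)$ and $\ker(\mathbf Y)^\perp$, respectively [1].

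For matrices of any compatible sizes and every $i\ge1$,

$$\sigma_i(\mathbf X\mathbf Y\mathbf Z)\le\|\mathbf X\|\,\sigma_i(\mathbf Y)\,\|\mathbf Z\|.\tag{2.1}$$

This textbook inequality is proved in Appendix A.

### 2.2. Priorconditioning

Let the columns of $\mathbf K$ be an orthonormal basis of $\ker(\boldsymbol\Psi)$. The standard form transformation [3, 7] uses the matrices

$$\mathbf E=\mathbf I_N-\mathbf K(\mathbf A\mathbf K)^\dagger\mathbf A,\qquad(\mathbf W\boldsymbol\Psi)^\dagger_{\mathbf A}=\mathbf E(\mathbf W\boldsymbol\Psi)^\dagger,\qquad\overline{\mathbf A}=\mathbf A(\mathbf W\boldsymbol\Psi)^\dagger_{\mathbf A}.\tag{2.2}$$

If $\ker(\boldsymbol\Psi)=\{\mathbf 0\}$, every term containing $\mathbf K$ is read as zero. With $\overline{\mathbf b}=\mathbf b-\mathbf A\mathbf K(\mathbf A\mathbf K)^\dagger\mathbf b$, the transformation replaces (1.1) by the minimization of $\|\overline{\mathbf A}\mathbf z-\overline{\mathbf b}\|^2+\mu\|\mathbf z\|^2$ over $\mathbf z\in\mathbb R^K$. The normal equations of this problem have the matrix

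$$\mathbf Q_\mu^{\rm pr}=\overline{\mathbf A}^T\overline{\mathbf A}+\mu\mathbf I_K.\tag{2.3}$$

Our proof uses only the definitions (2.2) and (2.3).

### 2.3. Two illustrative examples

For invertible $\boldsymbol\Psi$ we have $\overline{\mathbf A}=\mathbf A\boldsymbol\Psi^{-1}\mathbf W^{-1}$, and (2.1) applies at once. Two obstacles arise in general.

First, the weights cannot simply be pulled out of the pseudoinverse. For $\boldsymbol\Psi=[1,\ 1]^T$ and $\mathbf W=\operatorname{diag}(1,2)$,

$$(\mathbf W\boldsymbol\Psi)^\dagger=\left[\tfrac15,\ \tfrac25\right]\ne\left[\tfrac12,\ \tfrac14\right]=\boldsymbol\Psi^\dagger\mathbf W^{-1}.$$

Second, the projector $\mathbf E$ is oblique, and its norm can be arbitrarily large. For $\boldsymbol\Psi=[1,\ 0]$, $\mathbf W=[1]$, and $t\in\mathbb R$, the choice

$$\mathbf A=\begin{bmatrix}1&0\\t&1\end{bmatrix}\quad\text{gives}\quad\mathbf E=\begin{bmatrix}1&0\\-t&0\end{bmatrix},\qquad\lambda_1(\mathbf E^T\mathbf E)=1+t^2.$$

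The last inequality in the first display of [13, Appendix A] drops the factor $\lambda_1(\mathbf E^T\mathbf E)$ on the grounds that $\mathbf E^2=\mathbf E$. In this example, that inequality reads $(1+t^2)\|\mathbf A\|^2\le\|\mathbf A\|^2$, which is false for $t\ne0$.

## 3. Analysis of priorconditioning

Each of the two obstacles can be traded for an orthogonal projector, and both projectors end up on the outside of the product.

### 3.1. The eigenvalue bounds

**Theorem 3.1** ([13, Theorem 4.3]). *Let $\mathbf A\in\mathbb R^{M\times N}$ and $\boldsymbol\Psi\in\mathbb R^{K\times N}$ be arbitrary, let $\mathbf W\in\mathbb R^{K\times K}$ be diagonal with positive diagonal entries, and put $R=\operatorname{rank}(\boldsymbol\Psi)$. For $i=1,\dots,R$,*

$$\mu\le\lambda_i(\mathbf Q_\mu^{\rm pr})\le\mu+\min\left\{c_1\lambda_i(\mathbf A^T\mathbf A),\ c_2\lambda_i(\mathbf W^{-2})\right\},\tag{3.1}$$

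*where*

$$c_1=\frac{\lambda_1(\mathbf W^{-2})}{\lambda_R(\boldsymbol\Psi^T\boldsymbol\Psi)},\qquad c_2=\frac{\lambda_1(\mathbf A^T\mathbf A)}{\lambda_R(\boldsymbol\Psi^T\boldsymbol\Psi)}.$$

*For $i=R+1,\dots,K$, we have $\lambda_i(\mathbf Q_\mu^{\rm pr})=\mu$.*

*Proof.* Put $\mathbf L=\mathbf W\boldsymbol\Psi$, and consider the orthogonal projectors $\mathbf P=\mathbf I_M-\mathbf A\mathbf K(\mathbf A\mathbf K)^\dagger$ and $\boldsymbol\Pi=\mathbf L\mathbf L^\dagger$. The definition of $\mathbf E$ gives $\mathbf A\mathbf E=\mathbf P\mathbf A$. Since $\mathbf L$ and $\boldsymbol\Psi$ have the same kernel, $\mathbf L^\dagger\mathbf L=\boldsymbol\Psi^\dagger\boldsymbol\Psi=\boldsymbol\Psi^\dagger\mathbf W^{-1}\mathbf L$. Multiplying on the right by $\mathbf L^\dagger$ gives $\mathbf L^\dagger=\boldsymbol\Psi^\dagger\mathbf W^{-1}\boldsymbol\Pi$. Hence

$$\overline{\mathbf A}=\mathbf A\mathbf E\mathbf L^\dagger=\mathbf P\,\mathbf A\,\boldsymbol\Psi^\dagger\,\mathbf W^{-1}\,\boldsymbol\Pi.\tag{3.2}$$

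Apply (2.1) to this product, taking $\mathbf Y=\mathbf A$, $\mathbf W^{-1}$, and $\boldsymbol\Psi^\dagger$ in turn. As $\|\mathbf P\|,\|\boldsymbol\Pi\|\le1$, we get

$$\begin{aligned}
\sigma_i(\overline{\mathbf A})^2&\le\sigma_i(\mathbf A)^2\,\|\boldsymbol\Psi^\dagger\|^2\,\|\mathbf W^{-1}\|^2=c_1\lambda_i(\mathbf A^T\mathbf A),&&i\le R,\\
\sigma_i(\overline{\mathbf A})^2&\le\|\mathbf A\|^2\,\|\boldsymbol\Psi^\dagger\|^2\,\sigma_i(\mathbf W^{-1})^2=c_2\lambda_i(\mathbf W^{-2}),&&i\le R,\\
\sigma_i(\overline{\mathbf A})^2&\le\|\mathbf A\|^2\,\sigma_i(\boldsymbol\Psi^\dagger)^2\,\|\mathbf W^{-1}\|^2=0,&&i>R,
\end{aligned}$$

where the first two lines use $\|\boldsymbol\Psi^\dagger\|^2=1/\lambda_R(\boldsymbol\Psi^T\boldsymbol\Psi)$. All the claims now follow from $\lambda_i(\mathbf Q_\mu^{\rm pr})=\mu+\sigma_i(\overline{\mathbf A})^2$. ∎

**Remark 3.2** (Comparison with the original proof). The argument in [13] depends on a rank-deficient rectangular Ostrowski theorem [13, Theorem E.1]. That result is proved separately for tall and wide matrices, by replacing zero singular values with a free parameter and combining the square Ostrowski theorem with Cauchy interlacing. The bound with $c_2$ then takes three applications of it, a square root of $\boldsymbol\Psi\boldsymbol\Psi^T$, and a reversal of the eigenvalue order under pseudoinversion. The bound with $c_1$ also calls on results of Higham and Cheng [8]. The factorization (3.2) and the inequality (2.1) replace all of these steps, and $\|\mathbf E\|$ never appears.

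**Remark 3.3** (Origin of the ingredients). The identity $\mathbf A\mathbf E=\mathbf P\mathbf A$ expresses the $\mathbf A$-orthogonal splitting behind the standard form transformation [3, 7]. The formula for $\mathbf L^\dagger$ is an instance of the standard fact that $\mathbf L^\dagger=(\mathbf L^\dagger\mathbf L)\mathbf G(\mathbf L\mathbf L^\dagger)$ whenever $\mathbf L\mathbf G\mathbf L=\mathbf L$; see [1] for such generalized inverses. The particular matrix $\mathbf G=\boldsymbol\Psi^\dagger\mathbf W^{-1}$ serves as a computational approximation of $\mathbf L^\dagger$ in [5, 6]. Product inequalities are also a familiar way to compare weighted and ordinary singular values when the weighting matrices are invertible; see, for example, [15, §2.2].

### 3.2. Combining the decay rates

Each bound in (3.1) uses the decay of one factor of (3.2). All three factors can be used together.

**Corollary 3.4.** *In the setting of Theorem 3.1, let $i,j,k\ge1$ be integers with $i+j+k-2\le R$. Then*

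$$\lambda_{i+j+k-2}(\mathbf Q_\mu^{\rm pr})\le\mu+\frac{\lambda_i(\mathbf A^T\mathbf A)\,\lambda_k(\mathbf W^{-2})}{\lambda_{R+1-j}(\boldsymbol\Psi^T\boldsymbol\Psi)}.\tag{3.3}$$

*Proof.* Remove the projectors in (3.2) by (2.1), and apply Lemma A.1 twice. This gives

$$\sigma_{i+j+k-2}(\overline{\mathbf A})\le\sigma_i(\mathbf A)\,\sigma_j(\boldsymbol\Psi^\dagger)\,\sigma_k(\mathbf W^{-1}).$$

Now square, use $\sigma_j(\boldsymbol\Psi^\dagger)^2=1/\lambda_{R+1-j}(\boldsymbol\Psi^T\boldsymbol\Psi)$, and add $\mu$. ∎

The cases $j=k=1$ and $i=j=1$ are the two upper bounds in (3.1). For $\boldsymbol\Psi=\mathbf I_N$, bounds that combine the decay of the weights with that of the forward operator are due to Nishimura and Suchard [14].

To see the gain, suppose that $\lambda_n(\mathbf A^T\mathbf A)\le n^{-\alpha}$ and $\lambda_n(\mathbf W^{-2})\le n^{-\beta}$ for all $n\le R$, with $\alpha,\beta>0$. Theorem 3.1 then gives the decay exponent $\max\{\alpha,\beta\}$. Taking $j=1$ and $i=k=\lceil n/2\rceil$ in (3.3) gives the exponent $\alpha+\beta$:

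$$\lambda_n(\mathbf Q_\mu^{\rm pr})-\mu\le\frac{(n/2)^{-(\alpha+\beta)}}{\lambda_R(\boldsymbol\Psi^T\boldsymbol\Psi)},\qquad n\le R.$$

## 4. Conclusion and outlook

For every sparsifying transform, the priorconditioned operator equals $\mathbf A\boldsymbol\Psi^\dagger\mathbf W^{-1}$ with an orthogonal projector on each side. The eigenvalue bounds of [13] follow because such projectors cannot increase singular values. The factorization requires only that $\mathbf W$ be invertible. Theorem 3.1 and Corollary 3.4 therefore extend to nondiagonal weights, with $(\mathbf W^T\mathbf W)^{-1}$ in place of $\mathbf W^{-2}$. This may be useful for priors that correlate the entries of $\boldsymbol\Psi\mathbf x$.

## Appendix A. Singular values of products

The Courant–Fischer principle [9, §4.2] states that, for a symmetric $\mathbf C\in\mathbb R^{n\times n}$ and $1\le i\le n$,

$$\lambda_i(\mathbf C)=\min_{\operatorname{codim}\mathcal S\le i-1}\ \max_{\mathbf v\in\mathcal S,\ \|\mathbf v\|=1}\mathbf v^T\mathbf C\mathbf v,$$

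where $\mathcal S$ ranges over subspaces of $\mathbb R^n$. Thus $\sigma_i(\mathbf Y)$ is the least $s\ge0$ such that $\|\mathbf Y\mathbf v\|\le s\|\mathbf v\|$ on some subspace of codimension at most $i-1$. This remains true for $i>n$, where the zero subspace is admissible. The following inequality goes back to Fan [4]; see also [10, Theorem 3.3.16]. We give the usual proof.

**Lemma A.1.** *For matrices of compatible sizes and all $i,j\ge1$, we have $\sigma_{i+j-1}(\mathbf X\mathbf Y)\le\sigma_i(\mathbf X)\,\sigma_j(\mathbf Y)$.*

*Proof.* Let $\mathcal S$ and $\mathcal T$ be subspaces that realize $\sigma_i(\mathbf X)$ and $\sigma_j(\mathbf Y)$ in the above sense. The subspace $\{\mathbf v\in\mathcal T:\mathbf Y\mathbf v\in\mathcal S\}$ is defined by at most $(j-1)+(i-1)$ linear equations. On it, $\|\mathbf X\mathbf Y\mathbf v\|\le\sigma_i(\mathbf X)\|\mathbf Y\mathbf v\|\le\sigma_i(\mathbf X)\sigma_j(\mathbf Y)\|\mathbf v\|$. ∎

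Taking one index equal to $1$ gives $\sigma_i(\mathbf X\mathbf Y\mathbf Z)\le\|\mathbf X\|\,\sigma_i(\mathbf Y\mathbf Z)\le\|\mathbf X\|\,\sigma_i(\mathbf Y)\,\|\mathbf Z\|$, which is (2.1).
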